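\documentclass[journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\def\uE{{\mathbb E}}
\def\uW{{\mathbb W}}
\def\bP{{\bf P}}
\def\bq{{\bf q}}
\def\bx{{\bf x}}
\def\ind{{\bf 1}}
\def\opt{{\rm opt}}
\def\be{\begin{equation}}
\def\ee{\end{equation}}
\newtheorem{mytheorem}{\bf Theorem}
\newtheorem{mylemma}{\bf Lemma}

\begin{document}

\title{On the Optimal QoS Exponent of Fast Retrial with Diffuse Preamble Selection in Large Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In 2-step random access with fast retrial, $N$ buffered devices share $L$ preambles, and a collided packet is sent again in the next slot. Suppose that each device has independent Poisson arrivals of rate $\lambda$, and that $N\to\infty$ with $N/L\to\eta\ge1$. Uniform preamble selection is then stable only up to $\lambda=e^{-\eta}$, and Choi approximated its quality-of-service (QoS) exponent by treating the queues as independent. In this paper, we determine how far these results can be improved by giving each device its own fixed selection probabilities. In the above limit, we find the largest QoS exponent that can be guaranteed to all devices by a diffuse selection matrix, i.e., one with entries $o(1/\ln N)$. Overlapping preamble pools approach this optimum. With no backoff, they approach the value of Choi's formula up to an explicit rate $\lambda_{\rm c}(\eta)$, which behaves as $1/(\eta\ln\eta)$ for large $\eta$. Beyond this rate, no diffuse matrix can. If $\lambda\to0$ and $\ln\ln(N/\lambda)=o(\ln(1/\lambda))$, the same optimum is an asymptotic upper bound for all selection matrices. The results hold for the interacting queues, without an independence approximation.
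\end{abstract}

\begin{IEEEkeywords}
Fast Retrial; Multichannel ALOHA; QoS Exponent; Spatial Coupling
\end{IEEEkeywords}

\section{Introduction} \label{S:Intro}

Many applications of machine-type communication (MTC) involve a large population of devices whose packets are infrequent but urgent. Two-step random access suits this traffic, because a packet is sent together with a randomly chosen preamble. Its delay then depends on what is done after a collision. Under fast retrial \cite{YJChoi06} \cite{Mutairi13}, the device draws a new preamble and transmits in the next slot.

Choi \cite{Choi19} \cite{Choi20} studied this protocol as buffered multichannel ALOHA. Its performance is measured by the quality-of-service (QoS) exponent, which is the decay rate of the queue-length distribution \cite{Chang95} \cite{Wu03}. Two conclusions of \cite{Choi20} concern large systems with $\eta$ devices per preamble and arrival rate $\lambda$ per device. First, the queues are stable if $\lambda<e^{-\eta}$. Second, if the devices are approximated as independent, the QoS exponent is that of a single queue with success probability $\tilde p=\exp(\uW_0(-\lambda\eta))$. The formula for $\tilde p$ makes sense up to $\lambda=1/(e\eta)$, but for large $\eta$ the system is stable on only an exponentially small part of this range.

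These results assume that all devices choose uniformly from one pool. However, a base station (BS) could assign separate pools, overlapping pools, unequal weights, or fixed barring probabilities. Each such design is described by a matrix of selection probabilities, and none requires a backoff timer or a backlog estimate. We ask for the best QoS exponent that a matrix can guarantee to all devices.

The answer is Choi's formula with $\tilde p$ replaced by
\[
p_\opt=\tilde p\,\min\{1,\,w/\eta\},
\]
where $w$ is the root of a scalar equation that depends only on $\lambda\eta$. More precisely, we prove the following for independent Poisson arrivals, $N$ devices and $L\le N$ preambles.
\begin{itemize}
\item For fixed $\lambda$ and $\eta$ with $\lambda\eta<1/e$, pools that overlap as sliding windows come arbitrarily close to this exponent as $N\to\infty$ (Theorem~\ref{T:1}).
\item In the same limit, no matrix with entries $o(1/\ln N)$ does better (Theorem~\ref{T:2}). No symmetry or class structure is assumed.
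\item If $\lambda\to0$ and $\ln\ln(N/\lambda)=o(\ln(1/\lambda))$, the upper bound holds asymptotically for every matrix. In particular, an exponent $\theta$ then requires at least $(1-o(1))N\lambda\theta$ preambles (Theorem~\ref{T:3}).
\end{itemize}
For $\eta=10$, for example, overlapping pools extend the range of Choi's formula from $\lambda\approx4.5\times10^{-5}$ to $\lambda\approx0.021$, while every backlogged device still transmits in every slot.

The construction uses spatial coupling, which is known from coding theory \cite{KRU11} \cite{Yedla14}. Liva \emph{et al.} \cite{Liva12} applied it to coded slotted ALOHA, where the receiver cancels interference and there are no queues. Here nothing is cancelled, and interference falls only because buffers empty. Our Lemma~\ref{L:sat} is an instance of the known threshold saturation phenomenon. The potential used in our upper bounds is of the kind introduced in \cite{Yedla14}, and the equation for $w$ is an area rule as in \cite{MMU08}. The converse in \cite{Yedla14} concerns a deterministic recursion on a chain. The new steps here are an optimization over matrices of arbitrary structure and the passage, in both directions, from the recursion to the tails of the actual queues.

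Among other related work, \cite{BMP08} finds the asymptotic stability region of single-channel buffered ALOHA with finitely many user classes. Device-dependent channel selection is optimized for throughput in \cite{Cohen13} \cite{Jeannerot24}. We are not aware of an earlier determination of the best queue-tail exponent over selection probabilities.

Section~\ref{S:SM} gives the model and defines the optimal exponent. The sliding-window design is analyzed in Section~\ref{S:Stab}, and the upper bounds are proved in Section~\ref{S:QoS}. Section~\ref{S:Num} evaluates the formulas, and Section~\ref{S:Con} concludes.

\subsubsection*{Notation}
Boldface is used for vectors and matrices. We write $\uE$ for expectation, $\ind\{\cdot\}$ for an indicator, $(x)^+$ for $\max\{0,x\}$, and $\uW_0$ for the principal branch of the Lambert W function.

\section{System Model} \label{S:SM}

\subsection{Fast Retrial with a Selection Matrix}

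There are $N$ devices and $L\le N$ preambles. A \emph{selection matrix} $\bP=[P_{nl}]$ is a nonnegative $N\times L$ matrix with row sums at most 1. In each slot, device $n$ picks preamble $l$ with probability $P_{nl}$, and picks none with the remaining probability. It also receives $a_n(t)$ packets, a Poisson number with mean $\lambda\in(0,1)$. All choices and arrivals are independent. The model of \cite{Choi20} has $P_{nl}=1/L$.

Let $q_n(t)$ be the queue length. Device $n$ is \emph{active} if its backlog $q_n(t)+a_n(t)$ is positive, and only active devices transmit. Let $s_n(t)=1$ if device $n$ picks a preamble that no other active device picks, and $s_n(t)=0$ otherwise. Then
\be
q_n(t+1)=(q_n(t)+a_n(t)-s_n(t))^+ . \label{EQ:qq}
\ee
The system is \emph{monotone}: for fixed choices, removing packets can only shorten later queues and increase later values of $s_n(t)$. This follows by induction from \eqref{EQ:qq}, as in the dominance arguments of \cite{TM79} \cite{RE88}.

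We take $\bq(0)={\bf 0}$. By monotonicity, $\Pr(q_n(t)\ge\tau)$ increases with $t$ to a limit $\pi_n(\tau)$. The system is stable if $\pi_n(\tau)\to0$ for all $n$, in which case $\pi_n$ is the steady-state tail. For an irreducible chain, this is equivalent to positive recurrence. The QoS exponent guaranteed by $\bP$ is
\be
\theta(\bP)=\min_n\ \liminf_{\tau\to\infty}\frac{-\ln\pi_n(\tau)}{\tau},
\ee
which is zero for an unstable system. A sequence of matrices is \emph{diffuse} if $\max_{n,l}P_{nl}=o(1/\ln N)$.

Note that uniform selection is unstable when $\lambda>(1-1/L)^{N-1}$, by the classical argument of \cite{TM79}. Indeed, while all devices are active, every queue is a random walk with positive drift. From a sufficiently large state, there is thus a positive probability that no queue ever empties.

\subsection{The Reference Queue and the Optimal Exponent}

The \emph{reference queue} with parameter $p\in(\lambda,1]$ obeys \eqref{EQ:qq} with independent Bernoulli$(p)$ services. Equating the first two moments of its steady-state backlog $y$ in successive slots gives
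\be
\Pr(y\ge1)=\frac{\lambda}{p},\quad
\uE[y]=\frac{2\lambda-\lambda^2}{2(p-\lambda)}\le\frac{\lambda}{p-\lambda}.
\label{EQ:ref}
\ee
Its QoS exponent $\theta^*(\lambda,p)$ is the positive root of
\be
\psi(\theta,p)=\lambda(e^\theta-1)+\ln\left(1-p(1-e^{-\theta})\right).
\ee
By convexity, $\psi$ is negative between 0 and $\theta^*$, and positive beyond $\theta^*$. With $\theta^*(\lambda,\lambda)=0$, the root is continuous and strictly increasing in $p$. It also satisfies \cite{Choi19} \cite{Choi20}
\be
\theta^*(\lambda,p)\ge\ln(p/\lambda), \label{EQ:LB}
\ee
since $\psi(\theta,p)\le(1-e^{-\theta})(\lambda e^\theta-p)$.

Let $\rho=\lambda\eta$ be the load per preamble. For $\rho<1/e$, let $z_-<1<z_+$ be the roots of $ze^{-z}=\rho$, so that $\tilde p=e^{-z_-}$. Define
\begin{align}
H_\rho(v)&=\int_{z_-}^v(ue^{-u}-\rho)\frac{du}{u}\nonumber\\
&=e^{-z_-}-e^{-v}-\rho\ln(v/z_-). \label{EQ:H}
\end{align}
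This function increases on $[z_-,z_+]$ and then decreases to $-\infty$. Let $w=w(\rho)$ be its unique zero above $z_+$. Since $\partial H_\rho(v)/\partial\rho=-\ln(v/z_-)$, the function $w(\rho)$ is continuous and strictly decreasing. It tends to 1 as $\rho\to1/e$. Moreover,
\be
\rho\ln(w/z_-)=e^{-z_-}-e^{-w}\le1, \label{EQ:wz}
\ee
and the left-hand side tends to 1 as $\rho\to0$.

For $\eta\ge1$, define the continuous function
\be
r(\rho,\eta)=\begin{cases}\min\{\eta,w\}/z_-,&\rho<1/e,\\ 1,&\rho\ge1/e,\end{cases}
\ee
and let
\be
p_\opt=\lambda\,r(\lambda\eta,\eta),\qquad
\theta_\opt(\lambda,\eta)=\theta^*(\lambda,p_\opt).
\ee
For $\rho<1/e$, we have $p_\opt=\tilde p\min\{1,w/\eta\}>\lambda$. Finally, let
\be
\lambda_{\rm c}(\eta)=\sup\{\lambda<1/(e\eta):\ w(\lambda\eta)>\eta\}.
\ee
Then $\theta_\opt$ equals Choi's value $\theta^*(\lambda,\tilde p)$ for $\lambda<\lambda_{\rm c}$, and is strictly smaller for $\lambda_{\rm c}<\lambda<1/(e\eta)$. As $\rho\to0$, we have $z_-\sim\rho$, so \eqref{EQ:wz} gives $\ln w\sim1/\rho$. Hence
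\be
\lambda_{\rm c}(\eta)\sim\frac{1}{\eta\ln\eta},\quad\eta\to\infty .
\ee

\section{Stability and Steady-State Analysis of Sliding Windows} \label{S:Stab}

In this section, $\lambda$ and $\eta$ are fixed, and $N\to\infty$ with $N/L\to\eta$.

\subsection{The Sliding-Window Design}

The design has parameters $J,W\in\{1,2,\ldots\}$ and $b\in(0,1]$. Split the devices into $J$ groups whose sizes $N_j$ differ by at most one. Form $J+W-1$ disjoint blocks of $B=\lfloor L/(J+W-1)\rfloor$ preambles. A device of group $j$ picks each preamble of blocks $j,\ldots,j+W-1$ with probability $b/(WB)$. These matrices are diffuse.

\begin{mytheorem} \label{T:1}
Let $\eta\ge1$, $\lambda\eta<1/e$ and $\epsilon>0$. There are $J$, $W$ and $b$ such that, for all sufficiently large $N$, the sliding-window system is positive recurrent and
\[
\theta(\bP)\ge\theta_\opt(\lambda,\eta)-\epsilon .
\]
If $\lambda<\lambda_{\rm c}(\eta)$, one can take $b=1$.
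\end{mytheorem}

The blocks at the two ends have few users, so the outer groups drain even when all devices are active. This relieves their neighbors, which drain in turn. We first describe this process by a recursion, and then show that the queues obey the resulting bounds.

Let $\eta_J=\eta(J+W-1)/J$, which is the limit of $N_j/B$, and let $v=b\eta_J$. Suppose that a fraction $x_j$ of group $j$ is active, with $x_j=0$ for $j\notin\{1,\ldots,J\}$. The success probability in group $j$ then tends to
\be
\sigma_j(\bx)=\frac bW\sum_{i=j}^{j+W-1}\exp\Big(-\frac vW\sum_{k=i-W+1}^{i}x_k\Big).
\ee
For $\lambda'>\lambda$ and $1\le j\le J$, define
\be
x_j^{(0)}=1,\quad x_j^{(k+1)}=\min\left\{1,\frac{\lambda'}{\sigma_j(\bx^{(k)})}\right\}.
\label{EQ:rec}
\ee
The update is monotone, so the iterates decrease with $k$. The next lemma is a case of threshold saturation \cite{KRU11} \cite{Yedla14}. We give a short proof using the one-sided comparison from those papers.

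\begin{mylemma} \label{L:sat}
Let $\rho'=\lambda'\eta_J<1/e$, and evaluate $z_\pm$, $w$ and $H$ at $\rho'$. If $z_-<v<w$ and $W>v/H(v)$, then $\lim_k\sigma_j(\bx^{(k)})\ge be^{-z_-}$ for all $j$.
\end{mylemma}
\begin{IEEEproof}
In terms of $u_j=vx_j$, the update is $u_j\mapsto\min\{v,\rho'/g_j\}$, where
\[
g_j=\frac1W\sum_{i=j}^{j+W-1}e^{-z_i},\qquad z_i=\frac1W\sum_{j=i-W+1}^{i}u_j .
\]
Run this update for all $j\ge1$, starting from $u_j=v$ and holding $u_j=z_-$ for $j\le0$. The new iterates dominate the original ones. By induction, they decrease with $k$, lie in $[z_-,v]$, and are nondecreasing in $j$. Let $(u_j)$ now denote their limit, and let $\bar u=\lim_j u_j$. It suffices to show that $\bar u=z_-$.

We have $\bar u=\min\{v,\rho'e^{\bar u}\}$. If $\bar u>z_-$, this forces $z_+\le\bar u\le v$, and so $H(\bar u)\ge H(v)$. On the other hand, $0\le z_i-z_{i-1}\le v/W$, and $g_j\le\rho'/u_j$ for $j\ge1$. Therefore,
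\begin{align*}
e^{-v/W}(e^{-z_-}-e^{-\bar u})
&\le\sum_{i\ge1}e^{-z_i}(z_i-z_{i-1})\\
&=\sum_{j\ge1}g_j(u_j-u_{j-1})\\
&\le\rho'\ln(\bar u/z_-).
\end{align*}
This gives $H(\bar u)\le1-e^{-v/W}\le v/W<H(v)$, a contradiction.
\end{IEEEproof}

\subsection{Steady-State Analysis}

In $\theta(\bP)$, the limit $\tau\to\infty$ is taken at fixed $N$. Thus it is not enough that congestion be unlikely in each slot, and we must control it over arbitrarily long periods. Call a family of events $E(t)$, $t\ge0$, depending on $N$, \emph{sparse} if there is $\epsilon_N\to0$ such that
\[
\Pr\Big(\bigcap_{t\in I}E(t)\Big)\le\epsilon_N^{|I|}
\]
for every finite set $I$ of slots.

\begin{mylemma} \label{L:sparse}
A finite union of sparse families is sparse. Furthermore, let $E(t)$ be sparse, fix $\delta>0$, and put
\be
Y(t)=\max_{0\le m\le t}\sum_{u=t-m}^{t-1}(\ind\{E(u)\}-\delta). \label{EQ:Y}
\ee
Then $\{Y(t)>0\}$ is sparse. For large $N$, we also have $\Pr(Y(t)\ge\tau)\le\epsilon_N^\tau$ for all $t$ and all $\tau>0$.
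\end{mylemma}
\begin{IEEEproof}
If the union of two families occurs throughout $I$, one of them occurs on at least half of $I$. With a common $\epsilon_N$, this has probability at most $(4\sqrt{\epsilon_N})^{|I|}$.

Suppose that $Y(t)>0$ for all $t\in I$. For the largest $t\in I$, choose an interval $\{t-m,\ldots,t-1\}$ in which $E$ occurs more than $\delta m$ times. Discard the points of $I$ in $(t-m,t]$ and repeat. The resulting intervals are disjoint, are determined by $I$ and the sequence of their lengths, and have total length $M\ge|I|$. For each $M$, there are at most $2^M$ sequences of lengths and $2^M$ sets of occurrence times. For large $N$, the probability is therefore at most
\[
\sum_{M\ge|I|}(4\epsilon_N^\delta)^M\le(8\epsilon_N^\delta)^{|I|}.
\]
Similarly, $\Pr(Y(t)\ge\tau)\le\sum_{m\ge1}2^m\epsilon_N^{\delta m+\tau}\le\epsilon_N^\tau$.
\end{IEEEproof}

We also need a reference queue with a small extra input $\delta\in(0,p-\lambda)$. For independent Poisson$(\lambda)$ variables $a(t)$ and Bernoulli$(p)$ variables $d(t)$, indexed by all integers, let
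\begin{align}
S(t,m)&=\sum_{u=t-m}^{t-1}(a(u)-d(u)+\delta),\nonumber\\
\hat q(t)&=\sup_{m\ge0}S(t,m),\label{EQ:qhat}
\end{align}
and let $\chi(t)=\ind\{\hat q(t)+a(t)\ge1\}$.

\begin{mylemma} \label{L:single}
If $x>\lambda/p$, then for every sufficiently small $\delta$ there are $\kappa,c>0$ such that, for all finite $I$,
\[
\uE\exp\Big(\kappa\sum_{t\in I}(\chi(t)-x)\Big)\le e^{-c|I|}.
\]
\end{mylemma}
\begin{IEEEproof}
As $\delta\downarrow0$, $\hat q(t)$ decreases almost surely to the steady-state reference queue. By \eqref{EQ:ref}, $\bar\chi=\uE\chi(t)<x$ for small $\delta$. Fix such a $\delta$ and an integer $m_0\ge1$. Define $\chi_1(t)$ like $\chi(t)$, with the supremum restricted to $m<m_0$. Let $\chi_2(t)$ indicate that $S(t,m)>0$ for some $m\ge m_0$. Then $\chi\le\chi_1+\chi_2$.

Within a residue class modulo $m_0$, the variables $\chi_1(t)$ are independent. H\"older's inequality over the classes gives
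\[
\ln\uE e^{2\kappa\sum_I\chi_1(t)}\le|I|\,\bar\chi\,(e^{2\kappa m_0}-1)/m_0 .
\]
By Chernoff's bound, there is $\kappa_0>0$ with $\Pr(S(t,m)>0)\le e^{-2\kappa_0m}$ for all $m$. The covering in Lemma~\ref{L:sparse} bounds $\sum_I\chi_2(t)$ by the total length of a family of disjoint intervals. Each interval has a positive sum, has length at least $m_0$, and ends just before a point of $I$. Sums over disjoint intervals are independent, so summing over all such families gives
\[
\uE e^{\kappa_0\sum_I\chi_2(t)}\le(1+\xi)^{|I|},\quad \xi=\sum_{m\ge m_0}e^{-\kappa_0m}.
\]
For $2\kappa\le\kappa_0$, the Cauchy--Schwarz and Jensen inequalities now yield
\[
\ln\uE e^{\kappa\sum_I\chi(t)}\le\kappa|I|\left(\bar\chi\,\frac{e^{2\kappa m_0}-1}{2\kappa m_0}+\frac{\xi}{\kappa_0}\right).
\]
The last factor is below $x$ if $m_0$ is taken large and then $\kappa$ small.
\end{IEEEproof}

For $\bx\in(0,1]^J$, let $E_\bx(t)$ be the event that some group $j$ has more than $x_jN_j$ active devices in slot $t$.

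\begin{mylemma} \label{L:couple}
Suppose that $E_\bx(t)$ is sparse, and fix $p_j\in(0,\sigma_j(\bx))$ for each $j$. On an enlarged probability space, there are a sparse family $E(t)$ and variables $d_n(t)$ with the following properties. The $d_n(t)$ are independent of each other and of the arrivals, and are Bernoulli$(p_j)$ in group $j$. Outside $E(t)$, every active device has $s_n(t)\ge d_n(t)$.
\end{mylemma}
\begin{IEEEproof}
Condition on the past and on the arrivals of slot $t$. If $E_\bx(t)$ occurs, draw all $d_n(t)$ afresh. Otherwise, enlarge the active set to a set $\mathcal A$ with exactly $k_j=\lfloor x_jN_j\rfloor$ members in group $j$. Call a member a winner if it picks a preamble that no other member picks. An active winner has $s_n(t)=1$. The number $G_j$ of winners in group $j$ has mean $k_j(\sigma_j(\bx)+o(1))$. Changing one choice changes $G_j$ by at most 3, so its variance is $O(N)$ by the Efron--Stein inequality.

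List the members of $\mathcal A$ in each group with the winners first, ordering the winners and the others at random. The law of the choices is invariant under permutations within groups. Hence the $J$ lists are independent uniform orderings. Draw independent Binomial$(k_j,p_j)$ variables $G_j'$. Set $d_n(t)=1$ for the first $G_j'$ members of list $j$ and $d_n(t)=0$ for the rest, and draw $d_n(t)$ afresh outside $\mathcal A$.

Whatever the conditioning, the vector $(d_n(t))_n$ has the required product law. The event that $G_j'>G_j$ for some $j$ has conditional probability $o(1)$, uniformly, so these events form a sparse family. Let $E(t)$ be their union with $E_\bx(t)$.
\end{IEEEproof}

Under this coupling, $q_n(t+1)\le(q_n(t)+a_n(t)-d_n(t)+\ind\{E(t)\})^+$. Extend $a_n$ and $d_n$ independently to negative times. In a group with $p_j>\lambda+\delta$, iteration gives
\be
q_n(t)\le\hat q_n(t)+Y(t), \label{EQ:dom}
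\ee
where $Y$ is given by \eqref{EQ:Y} and the $\hat q_n$ are independent copies of \eqref{EQ:qhat} with $p=p_j$.

\begin{IEEEproof}[Proof of Theorem~\ref{T:1}]
Fix $p\in(\lambda,p_\opt)$. Put $b=1$ if $\eta<w(\rho)$, and otherwise take $b$ slightly below $w(\rho)/\eta$. In both cases, $z_-<b\eta<w$ and $be^{-z_-}>p$. Fix $W>b\eta/H_\rho(b\eta)$. By continuity, we can take $J$ large and $\lambda'>\lambda$ close to $\lambda$ so that Lemma~\ref{L:sat} applies and gives a $k_*$ with $\sigma_j(\bx^{(k_*)})>p$ for all $j$.

We claim that $E_{\bx^{(k)}}(t)$ is sparse for every $k$. For $k=0$, it is empty. Assume the claim for $k$, and apply Lemma~\ref{L:couple} with
\[
(\lambda/\lambda')\,\sigma_j(\bx^{(k)})<p_j<\sigma_j(\bx^{(k)}).
\]
Only groups with $x_j^{(k+1)}<1$ need to be considered, and they satisfy $\lambda/p_j<x_j^{(k+1)}$. Take $\delta$ small enough for Lemma~\ref{L:single} to hold in all of them. By independence and Markov's inequality, the probability that
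\[
\sum_{n\in\text{group }j}\chi_n(t)>x_j^{(k+1)}N_j\quad\text{for all }t\in I
\]
is at most $e^{-cN_j|I|}$. When $Y(t)=0$, \eqref{EQ:dom} shows that every active device of such a group has $\chi_n(t)=1$. The claim for $k+1$ follows from Lemma~\ref{L:sparse}.

Now apply Lemma~\ref{L:couple} to $\bx^{(k_*)}$ with all $p_j=p$. Let $0<\theta<\theta^*(\lambda,p)$, and take $\delta$ so small that $\psi(\theta,p)+\theta\delta<0$. Then
\[
\uE e^{\theta\hat q_n(t)}\le C:=\sum_{m\ge0}e^{m(\psi(\theta,p)+\theta\delta)}<\infty .
\]
From \eqref{EQ:dom} and Lemma~\ref{L:sparse},
\[
\pi_n(\tau)\le Ce^{-\theta(1-\delta)\tau}+\epsilon_N^{\delta\tau}.
\]
For large $N$, the system is therefore stable with $\theta(\bP)\ge(1-\delta)\theta$. This is as close to $\theta_\opt$ as desired.

Finally, the chain is irreducible. Each device has at least two preambles available, so the packets can leave one at a time with positive probability. From the empty state, Poisson arrivals can produce any state.
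\end{IEEEproof}

When $b<1$, silence can be avoided by reserving one preamble for the devices that would have been silent. This can only increase the services, and it does not change $\eta$.

\section{Upper Bounds on the QoS Exponent} \label{S:QoS}

The upper bounds rest on a level of congestion that sustains itself for a long time. Reaching that level may be very unlikely, but this cost is negligible when it is spread over the time for which the congestion lasts.

\subsection{Traps and the QoS Exponent}

Fix $\beta\in(0,1)$, which will finally tend to 1. Consider a sequence of systems and cut-offs $\gamma>0$ such that $\lambda$ is bounded away from 1 and
\be
Q=\lceil N/\lambda\rceil\to\infty,\qquad\gamma\ln Q\to0 . \label{EQ:regime}
\ee
For $\bx\in[0,1]^N$, now indexed by devices, let
\be
\tilde P_{nl}=\min\{P_{nl},\gamma\},\qquad z_l=z_l(\bx)=\beta\sum_nx_n\tilde P_{nl}.
\ee
We call a nonzero $\bx$ a \emph{trap} if
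\be
\sum_lP_{nl}e^{-z_l}\le\frac{\beta\lambda}{x_n}\quad\text{whenever }x_n>0 . \label{EQ:trap}
\ee
Informally, when the devices are active with probabilities $x_n$, each is served too slowly to lower its activity. The next two lemmas hold sufficiently far along the sequence, uniformly over traps.

\begin{mylemma} \label{L:hold}
Let $\bx$ be a trap. Remove one device $n$, and give every other device backlog $Q$ in slot 0. With probability at least $1-Q^{-3}$,
\be
\sum_{m\ \text{active in slot }t}P_{ml}\ \ge\ z_l+\ln\beta\quad\text{for all }l
\label{EQ:hold}
\ee
holds in every slot $t<Q^5$.
\end{mylemma}
\begin{IEEEproof}
Let $\mu=\beta^{1/4}$ and $\delta=-\frac12\ln\beta$, and fix an integer $R$ with $1-1/R\ge\mu$. Let $\mathcal D=\{m\ne n:x_m>0\}$ and $\bar z_l=\sum_{m\in\mathcal D}x_m\tilde P_{ml}$. Give each device of $\mathcal D$ one of $R$ colors, independently and uniformly. Let $Z_{li}(t)$ be the sum of $\tilde P_{ml}$ over the active devices of color $i$. Call slot $t$ \emph{loaded} if
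\be
Z_{li}(t)\ge(\mu^3\bar z_l-\delta)/R\quad\text{for all }l,i. \label{EQ:loaded}
\ee
In a loaded slot, any $R-1$ colors contribute at least
\[
\beta\bar z_l-\delta\ge z_l-\gamma-\delta\ge z_l+\ln\beta
\]
to preamble $l$. In particular, \eqref{EQ:hold} holds.

Condition on the colors and on the history up to the arrivals of a loaded slot. Let $\mathcal B$ be a set of active devices of one color. For all of them to succeed, they must pick distinct preambles $l_m$, $m\in\mathcal B$. Each active device $k$ of another color must avoid these, which has probability $1-\sum_mP_{kl_m}\le\exp(-\sum_mP_{kl_m})$. Summing over the $l_m$ and using \eqref{EQ:trap}, we obtain
\begin{align}
\Pr(\text{all of }\mathcal B\text{ succeed})
&\le\prod_{m\in\mathcal B}\sum_lP_{ml}\min\{1,e^{-z_l}/\beta\}\nonumber\\
&\le\prod_{m\in\mathcal B}p_m,\label{EQ:prod}
\end{align}
where $p_m=\min\{1,\lambda/(\mu x_m)\}$.

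Consider the reference queue with parameter $p_m$. Its steady-state activity $\lambda/p_m=\max\{\lambda,\mu x_m\}$ is bounded away from 1. By \eqref{EQ:ref}, its steady-state backlog exceeds $Q$ with probability $O(1/Q)\lambda/p_m$. Hence, started from backlog $Q$, it is active at any given time with probability at least $(1-O(1/Q))\lambda/p_m\ge\mu^2x_m$.

Choose $c>0$ such that $1-e^{-u}\ge\mu u$ on $[0,c]$, and put $\zeta=c/\gamma$. Fix $l$, $i$ and $t$. For $u\le t$, let $\phi_m(y,u)$ be the expectation of
\[
\exp\left(-\zeta\tilde P_{ml}\ind\{\text{active in slot }t\}\right)
\]
for that reference queue, given backlog $y$ in slot $u$. It is nonincreasing in $y$. In the actual system, define
\[
M(u)=\prod_{m\text{ of color }i}\phi_m(q_m(u)+a_m(u),u),
\]
so that $M(t)=e^{-\zeta Z_{li}(t)}$.

Averaging $M(u+1)$ over the arrivals of slot $u+1$ gives a product $\prod_m(A_m+B_ms_m(u))$. Here $A_m,B_m\ge0$ depend on the backlog in slot $u$, and $B_m=0$ for an inactive device. If slot $u$ is loaded, we expand the product and apply \eqref{EQ:prod} to each term. The conditional mean is at most $\prod_m(A_m+B_mp_m)=M(u)$. Consequently,
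\begin{align*}
&\uE\left[M(t)\ind\{\text{slots }0,\ldots,t-1\text{ are loaded}\}\right]\le\uE M(0)\\
&\qquad\le\prod_{m\in\mathcal D}\left(1-\mu^3\zeta x_m\tilde P_{ml}/R\right)
\le e^{-\zeta\mu^3\bar z_l/R},
\end{align*}
where we have also averaged over the colors.

By Markov's inequality, the probability that all slots before $t$ are loaded and \eqref{EQ:loaded} fails at $(l,i,t)$ is at most $e^{-c\delta/(R\gamma)}$. By \eqref{EQ:regime}, this is smaller than any fixed power of $1/Q$. A union bound over at most $RQ^6$ triples finishes the proof.
\end{IEEEproof}

\begin{mylemma} \label{L:exp}
Let $\bx$ be a trap with $x_n>0$, and put
\[
p=\min\{1,\lambda/x_n\},\qquad V=\beta^{-1}\sum_lP_{nl}^2e^{-z_l}.
\]
If $0<\theta<\theta(\bP)$ and $\theta\le Q$, then
\begin{align}
\lambda(e^\theta-1)&\le\theta p+2Q^{-2},\label{EQ:e1}\\
\psi(\theta,p)&\le e^{2\theta}V+2Q^{-2}.\label{EQ:e2}
\end{align}
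\end{mylemma}
\begin{IEEEproof}
Let $T=Q^5$ and $X=\sum_{t<T}(a_n(t)-s_n(t))$, for the system started empty. Emptying all buffers at times $T,2T,\ldots$ can only increase $s_n$. Thus $q_n(kT)$ dominates a sum of $k$ independent copies of $X$. Since $\theta<\theta(\bP)$, $\uE e^{\theta q_n(kT)}$ is bounded in $k$. Therefore,
\be
\uE e^{\theta X}\le1 . \label{EQ:X}
\ee

Now run the other devices without device $n$, which again can only increase $s_n$. Let $f(t)$ be the sum of $P_{nl}$ over the preambles that they leave unused in slot $t$, and let $\omega=1-e^{-\theta}$. The process $f$ is independent of the arrivals and choices of device $n$, so
\[
\uE e^{\theta X}\ge e^{T\lambda(e^\theta-1)}\,\uE\prod_{t<T}(1-\omega f(t)).
\]
The event that every other device receives exactly $Q$ packets in slot 0 has probability at least $(e^{-\lambda}\lambda^Q/Q!)^N\ge e^{-Q^3}$. Let $\uE'$ denote expectation given this event. Jensen's inequality and \eqref{EQ:X} give
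\be
\lambda(e^\theta-1)+\frac1T\sum_{t<T}\uE'\ln(1-\omega f(t))\le Q^{-2}. \label{EQ:J}
\ee
The logarithm lies in $[-\theta,0]$. By Lemma~\ref{L:hold}, failures of \eqref{EQ:hold} contribute at least $-\theta Q^{-3}\ge-Q^{-2}$ to the average.

Condition on an active set that satisfies \eqref{EQ:hold}. Preamble $l$ is unused with probability at most $e^{-z_l}/\beta$, so $f(t)$ has mean at most $p$ by \eqref{EQ:trap}. The events that two distinct preambles are unused are negatively correlated, because $1-u-u'\le(1-u)(1-u')$ for $u,u'\ge0$. Hence $f(t)$ has variance at most $V$.

By concavity, $\ln(1-\omega f)\ge-\theta f$ on $[0,1]$, which turns \eqref{EQ:J} into \eqref{EQ:e1}. The second derivative of $\ln(1-\omega f)$ is at least $-e^{2\theta}$ there. Expanding about the mean of $f(t)$ shows that the conditional mean of the logarithm is at least $\ln(1-\omega p)-e^{2\theta}V$, which gives \eqref{EQ:e2}.
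\end{IEEEproof}

\subsection{Diffuse Matrices}

It remains to find a trap with a large entry. The following lemma reduces an arbitrary pattern of preamble loads to the scalar function \eqref{EQ:H}.

\begin{mylemma} \label{L:area}
Let $\rho>0$, $\eta\ge1$, $\alpha\in(0,1)$ and $z_1,\ldots,z_L\ge0$. Suppose that
\begin{gather*}
\frac1L\sum_lz_le^{-z_l}\ge\rho,\qquad\frac1L\sum_lz_l\le\eta\alpha,\\
\frac1L\sum_l\left(e^{-z_l}-e^{-z_l/\alpha}\right)\ge\rho\ln\frac1\alpha .
\end{gather*}
Then $1/\alpha\le r(\rho,\eta)$.
\end{mylemma}
\begin{IEEEproof}
Define $\bar z$ by $e^{-\bar z}=\frac1L\sum_le^{-z_l}$. The functions $-y\ln y$, $\ln y$ and $y-y^{1/\alpha}$ are concave. Applying Jensen's inequality to the numbers $e^{-z_l}$ gives $\bar ze^{-\bar z}\ge\rho$, $\bar z\le\eta\alpha$, and
\[
\int_{\bar z}^{\bar z/\alpha}(ue^{-u}-\rho)\frac{du}u\ge0 .
\]
The last inequality forces $\rho<1/e$, and the first places $\bar z$ in $[z_-,z_+]$. Thus $H_\rho(\bar z/\alpha)\ge H_\rho(\bar z)\ge0$, so $\bar z/\alpha\le w$. It follows that $z_-/\alpha\le\bar z/\alpha\le\min\{\eta,w\}$.
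\end{IEEEproof}

\begin{mytheorem} \label{T:2}
Fix $\lambda\in(0,1)$ and $\eta\ge1$, and let $N\to\infty$ with $N/L\to\eta$. Every diffuse sequence of selection matrices satisfies
\[
\limsup_{N\to\infty}\theta(\bP)\le\theta_\opt(\lambda,\eta).
\]
\end{mytheorem}
\begin{IEEEproof}
Take $\gamma=\max\{1/N,\max_{n,l}P_{nl}\}$. Then \eqref{EQ:regime} holds and $\tilde P_{nl}=P_{nl}$. Let $\bx$ minimize the potential
\[
F(\bx)=\sum_l(1-e^{-z_l(\bx)})+\beta^2\lambda\sum_n\ln\frac1{x_n}
\]
over $(0,1]^N$. The minimum is attained, since $F\to\infty$ when a coordinate tends to 0. At the minimum, $\partial F/\partial x_n\le0$, with equality if $x_n<1$. This inequality is \eqref{EQ:trap}, so $\bx$ is a trap.

Let $\alpha=\max_nx_n$, and suppose that $\alpha<1$. Summing the equations $x_n\partial F/\partial x_n=0$ gives $\sum_lz_le^{-z_l}=\beta^2\lambda N$. The row sums of $\bP$ give $\sum_lz_l\le N\alpha$. The inequality $F(\bx/\alpha)\ge F(\bx)$ is the third hypothesis of Lemma~\ref{L:area}. Therefore,
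\be
1/\alpha\le r(\beta^2\lambda N/L,\,N/L). \label{EQ:alpha}
\ee
This also holds if $\alpha=1$, because $r\ge1$.

Fix $\theta>\theta_\opt$, so that $\psi(\theta,p_\opt)>0$. Choose $n$ with $x_n=\alpha$. If $\beta$ is close enough to 1, then \eqref{EQ:alpha} and continuity keep $\psi(\theta,\min\{1,\lambda/\alpha\})$ above a positive constant for large $N$. But $V\le\gamma/\beta\to0$, so \eqref{EQ:e2} fails. Hence $\theta(\bP)\le\theta$ for large $N$.
\end{IEEEproof}

\subsection{Arbitrary Matrices}

Some restriction on $\bP$ is needed in Theorem~\ref{T:2}: when $N=L$, private preambles give the larger exponent $\theta^*(\lambda,1)$. We now show that large entries give no first-order gain when the traffic per device is small and $N$ is not extremely large. The assumption on $N$ holds, for example, if $N$ is at most polynomial in $1/\lambda$.

\begin{mytheorem} \label{T:3}
Consider any sequence of systems with $L\le N$, $\lambda\to0$ and $\ln\ln(N/\lambda)=o(\ln(1/\lambda))$. For arbitrary selection matrices,
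\[
\theta(\bP)\le(1+o(1))\,\theta_\opt(\lambda,N/L)+o(1)
\]
and $N\lambda\,\theta(\bP)\le(1+o(1))L$.
\end{mytheorem}
\begin{IEEEproof}
Write $\eta=N/L$ and $\rho=\lambda\eta$. By passing to subsequences, we may assume that $\rho\to\rho_0\in[0,\infty]$. If $\rho>1$, the arrival rate exceeds $L$ and $\theta(\bP)=0$. So let $\rho_0<\infty$. Put
\[
\ell=\ln Q,\quad\gamma=\ell^{-2},\quad x_*=\lambda\ell^5,\quad h=\left\lceil\frac{2\ell}{\beta\gamma x_*}\right\rceil .
\]
Then \eqref{EQ:regime} holds, $x_*=\lambda^{1-o(1)}$, and $\lambda\ell h\to0$.

Call device $n$ \emph{heavy} on preamble $l$ if $P_{nl}>\gamma$. Let $k_l(\bx)$ count the devices that are heavy on $l$ and have $x_n>0$. Over the compact set $(\{0\}\cup[x_*,1])^N$, minimize
\begin{align*}
\Phi(\bx)={}&\sum_l(1-e^{-z_l})+\beta^3\lambda\sum_n\ln\frac1{\max\{x_n,x_*\}}\\
&+\lambda\ell\sum_l\min\{k_l(\bx),h\}.
\end{align*}
Choose a minimizer with the fewest nonzero entries. No entry equals $x_*$, since replacing it by 0 would not increase $\Phi$. Nor can $1\le k_l\le h$ hold. In that case, zeroing a device counted by $k_l$ would lower the third term by at least $\lambda\ell$, raise the second by at most $\lambda\ln(1/x_*)\le\lambda\ell$, and not raise the first.

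Let $x_n>0$. If $n$ is heavy on $l$, then $k_l>h$, so $z_l\ge\beta\gamma x_*h\ge2\ell$ and $e^{-z_l}\le\lambda^2$. Since $x_n>x_*$, minimality also gives
\be
\sum_l\tilde P_{nl}e^{-z_l}\le\beta^2\lambda/x_n, \label{EQ:KKT}
\ee
with equality if $x_n<1$. For small $\lambda$, it follows that
\[
\sum_lP_{nl}e^{-z_l}\le\beta^2\lambda/x_n+\lambda^2\le\beta\lambda/x_n .
\]
Thus $\bx$ is either zero or a trap, and in Lemma~\ref{L:exp} we have
\be
V\le\gamma\lambda/x_n+\lambda^2/\beta . \label{EQ:V}
\ee
Let $\alpha=\max\{x_*,\max_nx_n\}$, and let $\nu$ be the fraction of zero entries. At the all-ones vector, $\Phi\le(1+o(1))L$. Hence
\be
\max\left\{\ln\frac1\alpha,\ \nu\ln\frac1{x_*}\right\}\le\frac{1+o(1)}{\beta^3\rho}. \label{EQ:ones}
\ee

\emph{Case 1: $\rho_0=0$.} Let $\Theta=\min\{\ln(1/\lambda),1/\rho\}$, which tends to infinity. From \eqref{EQ:LB}, \eqref{EQ:wz} and $\eta/z_-=e^{-z_-}/\lambda$, we get $\theta_\opt\ge(1-o(1))\Theta$. From \eqref{EQ:ones} and $\alpha\ge\lambda$, we get $\ln(1/\alpha)\le(1+o(1))\Theta/\beta^3$. Every positive $\theta<\theta(\bP)$ with $\theta\le Q$ satisfies
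\be
e^\theta-1\le\theta\,\alpha^{-1-o(1)}+o(1). \label{EQ:c1}
\ee
If $\bx\ne{\bf 0}$, this follows from \eqref{EQ:e1}, since $Q^{-2}=o(\lambda)$. If $\bx={\bf 0}$, then $1/\lambda=\alpha^{-1-o(1)}$. In that case we use \eqref{EQ:X}, which needs no trap, and $s_n\le1$ to get $\lambda(e^\theta-1)\le\theta$.

Inequality \eqref{EQ:c1} eventually fails for $\theta=\Theta/\beta^4$, so $\theta(\bP)\le\Theta/\beta^4$. Letting $\beta\to1$ proves both claims.

\emph{Case 2: $\rho_0>0$.} By \eqref{EQ:ones}, $\nu\to0$. So $\bx$ is a trap, and $\alpha=x_n$ for some $n$. If $\alpha<1$, then \eqref{EQ:KKT} is an equality for every nonzero entry, and $\bx/\alpha$ is feasible with the same third term in $\Phi$. As in the proof of Theorem~\ref{T:2}, Lemma~\ref{L:area} gives
\[
1/\alpha\le r(\beta^3(1-\nu)\rho,\eta),
\]
which is also true if $\alpha=1$. Since $\eta\to\infty$, the right-hand side tends to $r_\infty(\beta^3\rho_0)$, where $r_\infty$ equals $w/z_-$ below $1/e$ and 1 elsewhere.

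In particular, $1/\alpha$ is bounded, and \eqref{EQ:V} gives $V=o(\lambda)$. For a fixed positive $\theta<\theta(\bP)$, dividing \eqref{EQ:e2} by $\lambda(1-e^{-\theta})$ yields $e^\theta\le1/\alpha+o(1)$. Letting $\beta\to1$, we obtain
\[
\limsup\theta(\bP)\le\ln r_\infty(\rho_0).
\]
The right-hand side is at most $\liminf\theta_\opt$ by \eqref{EQ:LB}, and at most $1/\rho_0$ by \eqref{EQ:wz}. This proves both claims.
\end{IEEEproof}

Two remarks clarify the scope of these results.
\begin{itemize}
\item Theorems~\ref{T:1} and~\ref{T:2} match in the limit considered in \cite{Choi20}. Theorem~\ref{T:3} is an upper bound only, because we have not quantified how large $N$ must be in Theorem~\ref{T:1} as $\lambda\to0$.
\item The bounds apply to fixed selection probabilities with independent choices. They do not cover rules that depend on the slot index, the queue length, or past collisions.
\end{itemize}

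\section{Numerical Results} \label{S:Num}

The values in this section are evaluations of the limiting formulas, not simulations. For $\eta>1$, setting $w=\eta$ in \eqref{EQ:wz} shows that $\lambda_{\rm c}=ze^{-z}/\eta$, where $z\in(0,1)$ solves
\[
z\ln(\eta/z)=1-e^{z-\eta}.
\]
Table~\ref{Tab:1} compares $\lambda_{\rm c}$ with the stability limit of uniform selection. The gain is about 27\% at $\eta=2$, the ratio used in several examples of \cite{Choi20}, and it exceeds a factor of 400 at $\eta=10$. The last column shows that the limiting success probability $\tilde p$ remains above one half in these cases.

\begin{table}[thb]
\caption{Limiting arrival rates for uniform selection ($e^{-\eta}$) and for sliding windows attaining Choi's exponent ($\lambda_{\rm c}$).}
\label{Tab:1}
\centering
\begin{tabular}{c|c|c|c}
$\eta$&$e^{-\eta}$&$\lambda_{\rm c}(\eta)$&$\tilde p$ at $\lambda_{\rm c}$\\ \hline
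2&$0.135$&$0.172$&$0.51$\\
5&$6.7\times10^{-3}$&$0.053$&$0.68$\\
10&$4.5\times10^{-5}$&$0.021$&$0.76$\\
20&$2.1\times10^{-9}$&$0.0089$&$0.80$
\end{tabular}
\end{table}

For $\eta=10$, the rates $\lambda=0.01$, $0.02$ and $0.03$ give $\theta_\opt\approx5.4$, $4.3$ and $2.0$, respectively. Uniform selection is unstable at all three. The first two values coincide with Choi's formula. At the third rate, that formula gives about $3.4$, which no diffuse sequence of matrices can approach.

\section{Concluding Remarks} \label{S:Con}

For Poisson traffic and a fixed number of devices per preamble, we found the limiting optimal QoS exponent of fast retrial over diffuse selection matrices. The exponentially small stable rate of the usual protocol is a consequence of uniform selection. Overlapping pools keep immediate re-transmission and approach the exponent predicted in \cite{Choi20} up to $\lambda_{\rm c}(\eta)\sim1/(\eta\ln\eta)$. Within the diffuse class, this range cannot be extended.

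Several questions remain. Our construction needs a large system, and its gain with a few dozen preambles is still to be measured. The optimum over all matrices at a fixed small $\eta$ is not determined here. It would also be useful to find the region of exponents that can be offered simultaneously to devices with different arrival rates and QoS targets.

\begin{thebibliography}{99}
\bibitem{YJChoi06} Y.-J. Choi, S. Park, and S. Bahk, ``Multichannel random access in OFDMA wireless networks,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~24, 2006.
\bibitem{Mutairi13} A. Mutairi, S. Roy, and G. Hwang, ``Delay analysis of OFDMA-Aloha,'' \emph{IEEE Trans. Wireless Commun.}, vol.~12, 2013.
\bibitem{Choi19} J. Choi, ``Low-latency multichannel ALOHA with fast retrial for machine-type communications,'' \emph{IEEE Internet Things J.}, vol.~6, 2019.
\bibitem{Choi20} J. Choi, ``On fast retrial for two-step random access in MTC,'' arXiv:2007.12848, 2020.
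\bibitem{Chang95} C.-S. Chang and J. A. Thomas, ``Effective bandwidth in high-speed digital networks,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~13, 1995.
\bibitem{Wu03} D. Wu and R. Negi, ``Effective capacity: A wireless link model for support of quality of service,'' \emph{IEEE Trans. Wireless Commun.}, vol.~2, 2003.
\bibitem{KRU11} S. Kudekar, T. Richardson, and R. Urbanke, ``Threshold saturation via spatial coupling: Why convolutional LDPC ensembles perform so well over the BEC,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
\bibitem{Yedla14} A. Yedla, Y.-Y. Jian, P. S. Nguyen, and H. D. Pfister, ``A simple proof of Maxwell saturation for coupled scalar recursions,'' arXiv:1309.7910, 2013.
\bibitem{Liva12} G. Liva, E. Paolini, M. Lentmaier, and M. Chiani, ``Spatially-coupled random access on graphs,'' arXiv:1205.3317, 2012.
\bibitem{MMU08} C. M\'easson, A. Montanari, and R. Urbanke, ``Maxwell construction: The hidden bridge between iterative and maximum a posteriori decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, 2008.
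\bibitem{BMP08} C. Bordenave, D. McDonald, and A. Proutiere, ``Asymptotic stability region of slotted-Aloha,'' arXiv:0809.5023, 2008.
\bibitem{Cohen13} K. Cohen and A. Leshem, ``Distributed game theoretic optimization and management of multichannel ALOHA networks,'' arXiv:1312.7513, 2013.
\bibitem{Jeannerot24} A. Jeannerot, M. Egan, and J.-M. Gorce, ``Exploiting device heterogeneity in grant-free random access: A data-driven approach,'' arXiv:2407.18806, 2024.
\bibitem{TM79} B. S. Tsybakov and V. A. Mikhailov, ``Ergodicity of a slotted ALOHA system,'' \emph{Probl. Inf. Transm.}, vol.~15, 1979.
\bibitem{RE88} R. R. Rao and A. Ephremides, ``On the stability of interacting queues in a multiple-access system,'' \emph{IEEE Trans. Inf. Theory}, vol.~34, 1988.
\end{thebibliography}

\end{document}
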